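# A Sharp Threshold for Depth-Free Search with a Noisy Value Network in Stochastic Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained value network repeats its error whenever it sees the same state. The guarantees for $A^\star$MCTS cope with this by assuming that the errors shrink with depth. We ask when search can remove errors that do not shrink. We study single-agent trees with terminal rewards in $[0,1]$, a known transition matrix shared by all states, and independent mean-zero errors of bounded variance.

The answer depends on one number $\omega$, determined by the supports of the transitions. For $K$ actions with $B$ separate outcomes each, $\omega=B/K$. If $\omega\ge1$ and no action is deterministic, the optimal value can be estimated to any accuracy $\varepsilon$, at any noise level, with a number of queries independent of the depth. If $\omega<1$ and the errors are Gaussian, accuracy below a constant multiple of the noise level needs exponentially many queries in the depth. For $\omega>1$, Gaussian errors and at least two distinct actions, the worst-case cost is $\exp(\varepsilon^{-\Theta(1)})$. In two-player games with Gaussian errors, the exponential barrier remains for every $B$.

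## 1 Introduction

Agents such as AlphaGo Zero (Silver et al., 2017) use tree search to improve on a value network. The $A^\star$MCTS paper (Anonymous) gives a clean model of this practice. The network returns the optimal value of a state plus an independent error, which is drawn once and then fixed. That paper proves bounds polynomial in the depth $D$ for two families of deterministic trees, assuming that the noise level is known and decays with depth.

The decay does much of the work, since the search descends until the network is accurate. This leaves a basic question open: **can search be arbitrarily more accurate than a network that is equally noisy at every non-terminal state, at a cost that does not depend on $D$?**

Repeating a query gives nothing new. Backing up the network's values does not succeed either, because maximization turns mean-zero errors into a bias that further lookahead never removes (Section 6).

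We answer the question for trees with a known transition matrix and independent mean-zero errors, apart from one boundary case. Roughly, the answer is yes when chance branches at least as fast as choice, and no otherwise. Only the sets of possible outcomes matter, and not their probabilities. Deterministic trees with at least two distinct actions lie on the hard side. They cross to the other side once every move has any positive probability of slipping to a uniformly random child.

The algorithm is not told the noise level, and its error adapts to it. Such adaptation is listed as future work in the $A^\star$MCTS paper. The cost grows very quickly as $\varepsilon\to0$, and we prove that stretched-exponential growth is unavoidable in the worst case.

## 2 Background and Related Work

Sparse sampling (Kearns et al., 2002) and TrailBlazer (Grill et al., 2016) plan at a cost independent of the number of states, using discounting to truncate the tree. Belomestny (2026) finds a phase transition in the cost of discounted planning with a simulator. There the transitions are unknown and can be resampled. Here they are known, there is no discount, and the evaluations cannot be resampled.

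Kaufmann and Koolen (2017) identify best moves from repeated samples at the leaves. Chen and Chen (2026) combine a deterministic evaluator with a known error envelope and a second oracle that can be resampled. We use neither an envelope nor resampling.

The harm done by backing up noisy values is known as maximization bias (Thrun and Schwartz, 1993) and, in games, as lookahead pathology (Nau, 1983). Double Q-learning (van Hasselt, 2010) selects and evaluates actions with independent estimates. We borrow that idea, with different depths of one network supplying the independence.

The closest threshold results concern a single hidden path: detection in Gaussian noise (Arias-Castro et al., 2008) and search with permanently noisy advice (Boczkowski et al., 2016). Theorem 2 extends the second-moment argument for planted paths to planted policies. The condition $B\ge K$ resembles the Kesten–Stigum bound for robust reconstruction (Janson and Mossel, 2004), which concerns a known random labelling of a tree. Our main task is to estimate the value for *every* reward assignment.

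The proof of Theorem 1 follows the pattern of oscillation-decay arguments for elliptic and parabolic equations (Krylov and Safonov, 1980). Its weights come from the duality between modulus and expected overlap (Albin and Poggi-Corradini, 2016). Theorems 3 and 4 use broadcast processes with uninformative marginals, in the spirit of Mossel (2001).

## 3 Preliminaries and Summary of Contributions

States are words over $[M]$ of length at most $D$. At a non-leaf state $s$, action $a\in[K]$ leads to the child $sc$ with known probability $P_{ac}$. Each leaf $l$ has an unknown reward $V_l\in[0,1]$. Define
$$(Tf)(s)=\max_a\sum_cP_{ac}f(sc).$$
Then $V=TV$ at non-leaf states, and $V^*$ denotes the root value. The identity matrix gives the setting of $A^\star$MCTS.

A query at $s$ returns $U_s=V_s+X_s$. The errors are fixed once drawn. They are independent, have mean zero and variance at most $\sigma^2$, and vanish at the leaves. Our upper bound needs no other assumption on them.

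Our lower bounds hold in the **Gaussian model**, where $X_s\sim\mathcal N(0,\sigma^2)$ at every non-leaf state. In this model a query at such a state also returns the logits of a policy network: the $K$ numbers $\sum_cP_{ac}V_{sc}$, each with its own independent, fixed $\mathcal N(0,\sigma^2)$ error. Any state may be queried at any time.

Let $N(\varepsilon,D)$ be the least query budget with which a randomized adaptive algorithm in this model finds $V^*$ to within $\varepsilon$, with probability at least $2/3$, for all rewards. Put $N(\varepsilon)=\sup_DN(\varepsilon,D)$.

Let $S_a=\{c:P_{ac}>0\}$. The **overlap** of $P$ is
$$\omega=\min_q\ \mathbb E_{a,a'\sim q}|S_a\cap S_{a'}|,$$
where $a,a'$ are independent draws from a distribution $q$ on actions. Fix a minimizer $q$. All logarithms are natural.

| Symbol | Meaning |
|---|---|
| $p$ | $\max_{a,c}P_{ac}$; thus $p<1$ means that no action is deterministic |
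| $w_c$ | $\omega^{-1}\sum_{a:\,c\in S_a}q_a$, the weight of child $c$ |
| $\Lambda$ | $\max\{w_c/P_{ac}: a\in[K],\ c\in S_a\}$ |
| $G_j$ | $\omega+\omega^2+\dots+\omega^j$ |

*Table 1: Quantities derived from $P$.*

### 3.1 Main Contributions

Theorems 1–3 give the following classification.

**Main Theorem.** *Fix $P$ and $\sigma>0$.*

1. *If $\omega<1$, then $N(\varepsilon,D)=e^{\Omega(D)}$ for all sufficiently small $\varepsilon$.*
2. *If $\omega\ge1$ and $p<1$, then $N(\varepsilon)<\infty$ for every $\varepsilon>0$.*
3. *If $\omega>1$ and $P$ has two distinct rows, then $N(\varepsilon)=\exp(\varepsilon^{-\Theta(1)})$ as $\varepsilon\to0$.*

A deterministic action has overlap $1$ with itself, so $\omega>1$ implies $p<1$. The only matrices for which parts 1 and 2 leave depth-free search undecided have both $\omega=1$ and a deterministic action.

- Section 4 gives the algorithm and its guarantee.
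- Section 5 gives the lower bounds, including one for two-player games.
- Section 6 applies the results to concrete models.

Proofs are in the Appendix.

## 4 Approximating $V^*$ at a Cost Independent of the Depth

Suppose we have estimates $W$ with $0\le V-W\le r$ at all states $j$ levels below $s$. Backing them up gives an estimate $L_s$ with $0\le V_s-L_s\le r$. To narrow this interval, it is enough to rule out one of its two ends.

If $V_s-L_s$ is close to $0$, the residual $V-L$ stays small under every policy that looks nearly optimal for $L$. If it is close to $r$, the truly optimal policy looks nearly optimal for $L$, and the residual stays close to $r$ on most of the states it can reach. A weighted sum of residuals separates the two cases. When $\omega\ge1$, the noise in this sum vanishes as $j$ grows. Each block of $j$ levels then narrows the interval a little, and we stack many blocks.

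Formally, for $t$ lying $i$ levels below $s$, where $0\le i\le j$, put $L_t=(T^{j-i}W)(t)$. For $i<j$, call action $a$ *plausible* at $t$ if
$$g(t,a):=L_t-\sum_cP_{ac}L_{tc}\le\gamma .$$
Let $A_i$ be the set of states $i$ levels below $s$ that can be reached from $s$ with positive probability using plausible actions. For $t=sc_1\cdots c_i$ put $w_t=w_{c_1}\cdots w_{c_i}$. The test statistic is
$$\widehat Z=\frac1{G_j}\sum_{i=1}^j\omega^i\sum_{t\in A_i}w_t(U_t-L_t).\tag{1}$$

**Algorithm 1** SQUEEZE

```
Require: matrix P, block length j, tolerance ε0
 1: β ← 1/(192 j (KΛ²)^j),  k ← ⌈log(1/ε0)/β⌉,  r ← 1
 2: if D ≤ kj then query all leaves and return V*
 3: W_t ← 0 for all t at depth kj
 4: for d = (k−1)j, (k−2)j, ..., 0 do
 5:     b ← βr,  γ ← r/(8j (KΛ)^j)
 6:     for each s at depth d do
 7:         compute L and the statistic Ẑ of (1)
 8:         if Ẑ ≥ r/2 then W_s ← L_s + 2b else W_s ← L_s − b
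 9:     end for
10:     r ← r − b
11: end for
12: return W at the root
```

**Theorem 1.** *Let $p<1$, $j\ge\log14/\log(1/p)$ and $0<\varepsilon_0\le1/2$. Suppose the errors are independent, with mean zero and variance at most $\sigma^2$. For every $D$ and all rewards in $[0,1]$, Algorithm 1 queries only states of depth at most*
$$h=384\,j^2(K\Lambda^2)^j\log(1/\varepsilon_0),$$
*and its output $W$ satisfies*
$$\mathbb E|W-V^*|\le4\varepsilon_0+\frac{C\sigma}{\sqrt{G_j}},$$
*where $C$ depends only on $K$ and $p$.*

The algorithm does not use $\sigma$, and it makes at most $M^{h+1}$ queries.

If $\omega\ge1$, then $G_j\to\infty$. Take $\varepsilon_0=\varepsilon/24$ and the least admissible $j$ with $G_j\ge(6C\sigma/\varepsilon)^2$. The expected error is then at most $\varepsilon/3$. By Markov's inequality, for fixed $P$ with $p<1$ and fixed $\sigma$,
$$\log N(\varepsilon)\le\begin{cases}\varepsilon^{-\alpha-o(1)},\quad\alpha=\dfrac{2\log(K\Lambda^2)}{\log\omega},&\omega>1,\\[2mm] \exp(O(\varepsilon^{-2})),&\omega=1.\end{cases}\tag{2}$$

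To choose a move, run the algorithm at each child $c$ of the root and maximize $\sum_cP_{ac}W_c$. The loss is at most $2\sum_c|W_c-V_c|$, so its expectation is at most $2M$ times the bound in Theorem 1.

The proof also applies unchanged if each state has its own known matrix. In that case $\omega$ is a common lower bound on the overlaps, and $p<1$ and $\Lambda$ are common upper bounds.

## 5 Lower Bounds with Value and Policy Networks

Below the threshold, a rewarding policy can be hidden from every efficient search.

**Theorem 2.** *If $\omega<1$, there are $c_1>0$ and $\rho<1$, depending only on $P$, such that $N(\varepsilon,D)\ge\rho^{-D}/16$ for all $D$ and all $\varepsilon\le c_1\min(\sigma,1)$.*

Above the threshold, the slow narrowing in Algorithm 1 reflects a real obstruction.

**Theorem 3.** *Suppose that $p<1$ and that $P$ has two distinct rows. There is $\alpha'>0$, depending only on $P$, such that for each fixed $\sigma>0$ we have $\log N(\varepsilon)=\Omega(\varepsilon^{-\alpha'})$ as $\varepsilon\to0$.*

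Theorem 1 uses the fact that every policy gives a lower bound on $V$. This fails against an opponent, and so does the conclusion. In the **$(K,B)$ tree**, $M=KB$ and each action leads uniformly to $B$ children of its own. In the **$(K,B)$ game**, the maximum in $T$ is replaced by a minimum at odd depths.

**Theorem 4.** *For all $K\ge2$ and $B\ge1$ there is $c_2>0$ such that the following holds in the Gaussian model. If $\varepsilon\le c_2\min(\sigma,1)$, then estimating the value of the $(K,B)$ game of depth $4k$ to within $\varepsilon$, with probability $2/3$, needs at least $\frac12(3/2)^{k-1}$ queries in the worst case.*

## 6 Models

**Separate outcomes.** Suppose $K\ge2$ and the supports are disjoint, with sizes $B_a$. Then $\omega=\min_q\sum_aB_aq_a^2=(\sum_a1/B_a)^{-1}$. Hence $N(\varepsilon)$ is finite for every $\varepsilon$ if and only if
$$\sum_a\frac1{B_a}\le1 .$$
For example, two actions, each followed by a coin flip of any bias in $(0,1)$, tolerate every noise level.

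**The $(K,B)$ tree.** Here $\omega=B/K$ and $\Lambda=1$. For $B>K\ge2$, bound (2) and the exponent computed in Section 8.4 give
$$\frac{\log K}{28\log B}-o(1)\ \le\ \frac{\log\log N(\varepsilon)}{\log(1/\varepsilon)}\ \le\ \frac{2\log K}{\log(B/K)}+o(1).$$
For $B\ge K^2$ the two sides agree up to a universal constant.

**Slipping moves.** Take a deterministic $K$-ary tree with $K\ge2$, and let each move go to a uniformly random child with probability $\vartheta$. At $\vartheta=0$ we have $\omega=1/K$, and Theorem 2 applies. For every $\vartheta>0$ we have $\omega=K$, and (2) holds with $\alpha=2+4\log(1/\vartheta)/\log K$.

**Comparison with expectimax.** Let all rewards be equal and the errors Gaussian. For $1\le h<D$, fixing the actions in the first $h-1$ steps shows that
$$\mathbb E(T^hU)(\text{root})-V^*\ge\mathbb E\max_a\sum_cP_{ac}X_c .$$
If $P$ has two distinct rows, the right side is a positive multiple of $\sigma$ that does not depend on $h$. Plain lookahead therefore stays biased on both sides of the threshold.

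## 7 Conclusion

In single-agent trees with a known transition matrix and independent mean-zero errors, $\omega=1$ is the threshold for removing the errors of a value network at a cost independent of the depth. Three questions remain open: the case of $\omega=1$ with a deterministic action, whether the doubly exponential bound at $\omega=1$ is tight, and the exact exponent for $\omega>1$. We make no claim about correlated or biased errors.

## References

Anonymous. $A^\star$MCTS: Search with theoretical guarantee using policy and value functions. Manuscript under double-blind review.

N. Albin and P. Poggi-Corradini. Minimal subfamilies and the probabilistic interpretation for modulus on graphs. *Journal of Analysis*, 2016.

E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.

D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

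L. Boczkowski, U. Feige, A. Korman, and Y. Rodeh. Searching trees with permanently noisy advice: Walking and query algorithms. arXiv:1611.01403, 2016.

P. Chen and X. Chen. Two-fidelity best-action identification for stochastic minimax tree. arXiv:2606.01708, 2026.

J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.

S. Janson and E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Annals of Probability*, 2004.

E. Kaufmann and W. Koolen. Monte-Carlo tree search by best arm identification. *NeurIPS*, 2017.

M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

N. Krylov and M. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. *Izvestiya Akademii Nauk SSSR*, 1980.

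E. Mossel. Reconstruction on trees: Beating the second eigenvalue. *Annals of Applied Probability*, 2001.

D. Nau. Pathology on game trees revisited, and an alternative to minimaxing. *Artificial Intelligence*, 1983.

D. Silver et al. Mastering the game of Go without human knowledge. *Nature*, 2017.

S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.

H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.

## 8 Appendix

### 8.1 Proof of Theorem 1

The operator $T$ is monotone, subadditive and positively homogeneous, and it commutes with adding constants. Also $\mathbb E^\pi f(s_i)\le(T^if)(s)$ for every policy $\pi$, where $s=s_0,s_1,\dots$ is its trajectory.

**Lemma 1.** *We have $\sum_cw_c^2=1/\omega$, and $\sum_{c\in S_a}w_c\ge1$ for every $a$. In particular $\Lambda\ge1$.*

*Proof.* The vector $v=\sum_aq_a\mathbf 1_{S_a}=\omega w$ has $\|v\|^2=\omega$. It is the point of least norm in the convex hull of the $\mathbf 1_{S_a}$. Therefore $\langle v,\mathbf 1_{S_a}-v\rangle\ge0$ for each $a$. ∎

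The next lemma is deterministic. The slack $\xi$ will account for earlier tests that failed. Write $e_t=V_t-L_t$ and $Z_i=\sum_{t\in A_i}w_te_t$.

**Lemma 2.** *Consider one block with root $s$ and parameters $r,b,\gamma$ as in Algorithm 1. Suppose that $-\xi\le V-W\le r+\xi$ at the states $j$ levels below $s$, where $\xi\ge0$ and $(T^j\xi)(s)\le b$. Then for $1\le i\le j$:*

*(a) if $e_s\le2b$, then $Z_i\le r/4$;*

*(b) if $e_s\ge r-2b$, then $Z_i\ge3r/4$.*

*Proof.* Extend $\xi$ upward through the block by applying $T$. Monotonicity and subadditivity give
$$-\xi_t\le e_t\le r+\xi_t\tag{3}$$
throughout the block. Moreover $\mathbb E^\pi\xi_{s_i}\le b$ for every policy. Put $H=(K\Lambda)^j$, so that
$$Hj\gamma=r/8,\qquad\gamma=24\Lambda^jb,\qquad Hb\le r/192 .$$

Let $\pi$ choose uniformly among the plausible actions. At least one exists, since some gap is zero. This policy reaches each $t\in A_i$ with probability at least $w_t/(K\Lambda)^i$. Hence for every $f\ge0$,
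$$\sum_{t\in A_i}w_tf_t\le H\,\mathbb E^\pi f_{s_i}.\tag{4}$$

(a) We have $\mathbb E^\pi V_{s_i}\le V_s$ and $\mathbb E^\pi L_{s_i}\ge L_s-j\gamma$. Applying (4) to $e+\xi\ge0$ gives
$$Z_i\le H(e_s+j\gamma+b)\le Hj\gamma+3Hb\le r/4 .$$

(b) Let $\pi^*$ be a deterministic optimal policy, with actions $a_0,a_1,\dots$. Under it $V$ is a martingale, while the expected drop of $L$ in each step is $g$. Put $f=r+\xi-e\ge0$. Then
$$\mathbb E^{\pi^*}f_{s_i}+\mathbb E^{\pi^*}\sum_{l<i}g(s_l,a_l)=r+\mathbb E^{\pi^*}\xi_{s_i}-e_s\le3b.\tag{5}$$
Both terms on the left are nonnegative.

Let $O_i$ be the support of $s_i$ under $\pi^*$. Lemma 1 and induction give $\sum_{O_i}w_t\ge1$. On $O_i$ we have $w_t\le\Lambda^j\,\mathbb P^{\pi^*}(s_i=t)$. To reach a state of $O_i\setminus A_i$, the policy must take an action with gap above $\gamma$. By (5) and Markov's inequality,
$$\sum_{O_i\setminus A_i}w_t\le\Lambda^j\,\frac{3b}\gamma=\frac18,\qquad\sum_{O_i}w_tf_t\le3\Lambda^jb\le\frac r{64}.$$
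Now use $e\ge r-f$ on $A_i\cap O_i$, use $e\ge-\xi$ on $A_i\setminus O_i$, and apply (4) to $\xi$:
$$Z_i\ge\tfrac78r-\tfrac1{64}r-Hb\ge\tfrac34r.\qquad∎$$

Some tests will fail, and the maximum in $T$ seeks them out. The next lemma shows that chance limits their effect. Put $\lambda=2\log2+2\log K/(1-p)$.

**Lemma 3.** *Let $m\ge0$. Suppose the variables $f_t$, for $t$ lying $m$ levels below $s$, are independent and satisfy $\mathbb Ee^{\lambda f_t}\le2$. Then $y=(T^mf)(s)$ satisfies $\mathbb Ee^{\theta y}\le e^{\theta/2}$ for $0\le\theta\le\lambda p^{-m}$. In particular $\mathbb Ey\le1/2$.*

*Proof.* Let $\lambda_i=\lambda p^{-i}$. Let $\psi_i$ be the maximum of $\lambda_i^{-1}\log\mathbb E\exp(\lambda_i(T^if)(t))$ over states $t$ lying $m-i$ levels below $s$. Bound the maximum over actions by a sum. Independence, and Jensen's inequality for the exponents $P_{ac}/p\le1$, give
$$\mathbb Ee^{\lambda_{i+1}(T^{i+1}f)(t)}\le\sum_a\prod_c\Big(\mathbb Ee^{\lambda_i(T^if)(tc)}\Big)^{P_{ac}/p}\le Ke^{\lambda_{i+1}\psi_i}.$$
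Thus $\psi_{i+1}\le\psi_i+p^{i+1}(\log K)/\lambda$. Since $\psi_0\le(\log2)/\lambda$, we get $\psi_m\le1/2$. Jensen's inequality gives the remaining claims. ∎

*Proof of Theorem 1.* The depth bound holds because $k\le2\beta^{-1}\log(1/\varepsilon_0)$. If $D\le kj$ the output is exact, so assume $D>kj$. Put
$$r_n=(1-\beta)^n,\qquad b_n=\beta r_n,\qquad r_*=6e^{3\lambda}\sigma/\sqrt{G_j}.$$
Let $n_*$ be the least $n$ such that $r_n<r_*$ or $n=k$. Then $r_{n_*}\le\max(r_*,\varepsilon_0)$.

We claim that after $n\le n_*$ rounds, every state $t$ at depth $(k-n)j$ has a slack $\xi_t\ge0$ with
$$-\xi_t\le V_t-W_t\le r_n+\xi_t,\qquad\mathbb Ee^{\lambda\xi_t/b_n}\le2,\tag{6}$$
and that $W_t$ and $\xi_t$ depend only on the errors strictly below $t$. The slacks at one depth are then independent. For $n=0$, take $\xi=0$.

Assume the claim for some $n<n_*$, and write $r=r_n$, $b=b_n$. Fix a root $s$ of the next round. Put $y=(T^j\xi)(s)/b$ and $Z=\sum_i\omega^iZ_i/G_j$.

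*The noise in the test.* Condition on all errors more than $j$ levels below $s$. This fixes $L$, the sets $A_i$, $Z$ and $y$. The errors appearing in (1) are independent of the conditioning. By Lemma 1, $\widehat Z-Z$ has conditional mean zero and conditional variance at most
$$\frac{\sigma^2}{G_j^2}\sum_{i=1}^j\omega^{2i}\omega^{-i}=\frac{\sigma^2}{G_j}.$$
So the event $F=\{|\widehat Z-Z|\ge r/4\}$ has conditional probability at most $\delta=16\sigma^2/(G_jr^2)$. Since $r\ge r_*$, we have $\delta\le\frac12e^{-5\lambda}$.

*The new interval.* Suppose that $y\le1$ and $F$ does not occur. By (3), $-b\le e_s\le r+b$. Note that $Z$ is a convex combination of the $Z_i$.

- If $\widehat Z\ge r/2$, then $Z>r/4$. Lemma 2(a) gives $e_s>2b$, so $V_s-W_s=e_s-2b\in[0,r-b]$.
- If $\widehat Z<r/2$, then $Z<3r/4$. Lemma 2(b) gives $e_s<r-2b$, so $V_s-W_s=e_s+b\in[0,r-b]$.

Inequality (3) holds for any value of $y$. It shows that $V_s-W_s$ is always within $(y+2)b$ of $[0,r-b]$. The first part of (6) therefore holds for round $n+1$ with the new slack
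$$\xi'_s=(y+2)\,b\;\mathbf 1\{y>1\text{ or }F\}.$$
Both $W_s$ and $\xi'_s$ depend only on errors strictly below $s$.

*The new slack.* Let $\theta=14\lambda\le\lambda p^{-j}$. On $\{y>1\}$ we have $e^{2\lambda y}\le e^{2\lambda+\theta(y-1)}$. Using $b_{n+1}\ge b/2$ and Lemma 3,
$$\begin{aligned}\mathbb Ee^{\lambda\xi'_s/b_{n+1}}&\le1+e^{4\lambda}\Big(\mathbb E[e^{2\lambda y};y>1]+\delta\,\mathbb Ee^{2\lambda y}\Big)\\&\le1+e^{6\lambda-\theta/2}+\delta e^{5\lambda}\le1+e^{-\lambda}+\tfrac12\le2 .\end{aligned}$$
This proves the claim.

*The remaining rounds.* Whatever their tests return, the later rounds move the output away from the plain backup of the round-$n_*$ estimates by at most $\sum_{n\ge n_*}2b_n=2r_{n_*}$. With $m=(k-n_*)j$, (6) gives
$$|W-V^*|\le3r_{n_*}+(T^m\xi)(\text{root}).$$
By Lemma 3 the last term has mean at most $b_{n_*}/2$. Hence $\mathbb E|W-V^*|\le4r_{n_*}$, and the theorem holds with $C=24e^{3\lambda}$. ∎

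### 8.2 Proof of Theorem 2

Let $\Delta=3\varepsilon\le1$. Under $\mathbb P_0$ all rewards are zero. Under $\mathbb P_1$, grow a random subtree $\mathcal T$ from the root: each of its non-leaf states draws $a\sim q$ independently and adds the children in $S_a$. Leaves in $\mathcal T$ pay $\Delta$ and all others pay zero. Backward induction gives $V=\Delta\mathbf 1_{\mathcal T}$.

Let $Y$ be the collection of all outputs at non-leaf states. Let $\ell_{\mathcal T}$ be its likelihood ratio given $\mathcal T$, relative to $\mathbb P_0$. The $K+1$ means at a state lie in $[0,\Delta]$ and vanish off $\mathcal T$. For an independent copy $\mathcal T'$, the Gaussian formula gives
$$\mathbb E_0\,\ell_{\mathcal T}\ell_{\mathcal T'}\le\exp\big((K+1)\Delta^2I/\sigma^2\big),$$
where $I$ counts the non-leaf states of $\mathcal T\cap\mathcal T'$. Let $J$ count its states at depth $D$.

The intersection is a Galton–Watson tree whose offspring number is $|S_a\cap S_{a'}|$. Its generating function $\varphi$ has $\varphi'(1)=\omega<1$. Pick $z\in(1,1.01]$ with $\varphi'(z)<1$, so that $\varphi(z)<z$. Pick $\mu>0$ with
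$$e^\mu\varphi(z)\le z,\qquad\rho:=e^\mu\varphi'(z)<1.$$
Choose $c_1\le1/3$ so that $(K+1)\Delta^2/\sigma^2\le\mu$.

The functions $\Psi_D(x)=\mathbb E[e^{\mu I}x^J]$ satisfy $\Psi_0(x)=x$ and $\Psi_{D+1}=e^\mu\varphi(\Psi_D)$. By induction,
$$\mathbb Ee^{\mu I}=\Psi_D(1)\le z,\qquad\mathbb E[Je^{\mu I}]=\Psi_D'(1)\le\rho^D .$$
By the first bound, the two laws of $Y$ are within $\frac12\sqrt{z-1}\le0.05$ in total variation.

Fix the random seed of an algorithm with budget $N$. Run it on $Y$, answering zero at every leaf, and let $\mathcal Q(Y)$ be the set of leaves it queries. Under $\mathbb P_1$ the true run agrees with this run unless $\mathcal Q(Y)$ meets $\mathcal T$. Put $h_l=\mathbb E_{\mathcal T}[\ell_{\mathcal T}\mathbf 1\{l\in\mathcal T\}]$. By Cauchy–Schwarz,
$$\mathbb P_1(\mathcal Q(Y)\cap\mathcal T\ne\emptyset)\le\mathbb E_0\sum_{l\in\mathcal Q(Y)}h_l\le\Big(N\sum_l\mathbb E_0h_l^2\Big)^{1/2}\le\sqrt{N\rho^D}.$$
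A correct algorithm outputs a number at most $\varepsilon$ with probability at least $2/3$ under $\mathbb P_0$, and at most $1/3$ under $\mathbb P_1$. Averaging over the seed gives $1/3\le0.05+\sqrt{N\rho^D}$, so $N\ge\rho^{-D}/16$. ∎

### 8.3 Hiding a Bit

Theorems 3 and 4 share a construction. A *stage* is a random rule by which a state holding a bit $x$ gives bits to its descendants a fixed number of levels below. We require that **the law of each single descendant's bit does not depend on $x$**. Different states apply the rule independently.

A *block* consists of two consecutive stages. It has $n\ge4$ end states and fewer than $n$ inner states, its root included. Let $\nu_x$ be the law of the end bits when the root holds $x$.

Every pair of end bits has the same law under $\nu_0$ and $\nu_1$. Indeed, if the two states have the same middle ancestor, their law is determined by that of one middle bit. Otherwise they are independent given the middle bits, with laws that do not depend on those bits.

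Stack $k$ layers of blocks, and let each leaf pay $R\le1$ times its bit. Let $\mathbb P_x$ denote the resulting Gaussian model when the root holds $x$. Suppose that $A\ge1$ and
$$R\le\frac{\sigma}{24(K+1)n^3A}.\tag{7}$$
Given a transcript of queries and answers, call a block root *wild* if some number returned at an inner state of its block exceeds $R+\sigma A$ in absolute value. Call a leaf *open* if it was queried. Call a block root *open* if it is wild or if at least two of its end states are open.

**Lemma 4.** *If an algorithm guesses $x$ with probability at least $2/3$ under each $\mathbb P_x$, then the root is open with $\mathbb P_1$-probability greater than $1/4$.*

*Proof.* Fix the seed and a possible transcript, without repeated queries. Each query is determined by the earlier answers. Given the rewards, the likelihood is therefore a product of one indicator per queried leaf and one Gaussian density per number returned elsewhere.

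Divide each Gaussian density by the $\mathcal N(0,\sigma^2)$ density. For a block root or leaf $s$, let $\Phi_s(x)$ be the expected product of the factors in its subtree, given bit $x$ at $s$. No $\Phi_s$ is identically zero, since the transcript is possible.

Put $\chi=1/(2n^2)$. We show by induction that if $s$ is not open, then $\Phi_s>0$ and $|\log(\Phi_s(1)/\Phi_s(0))|\le\chi$. For an unqueried leaf, $\Phi_s\equiv1$.

Let $s$ be a block root that is not open. An answer $u$ with mean $v\in[0,R]$ contributes the factor $\exp(uv/\sigma^2-v^2/(2\sigma^2))$. At an inner state of the block, the logarithm of this factor is at most $3RA/\sigma$ in absolute value, because $s$ is not wild. By (7), the product of these factors lies in $[e^{-\chi/4},e^{\chi/4}]$, whatever the rewards are. The subtrees of the end states are independent given their bits, so $\Phi_s(x)$ is within a factor $e^{\pm\chi/4}$ of
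$$\mathbb E_{y\sim\nu_x}\prod_t\Phi_t(y_t).$$

Let $t_0$ be the open end state, or any end state if none is open. For $t\ne t_0$, write $\Phi_t(y_t)=\Phi_t(0)e^{\chi_ty_t}$ with $|\chi_t|\le\chi$. Put $\Gamma=\sum_{t\ne t_0}\chi_ty_t$. Then $|\Gamma|\le n\chi\le1/2$, so
$$1+\Gamma\le e^\Gamma\le(1+\Gamma)e^{(n\chi)^2}=(1+\Gamma)e^{\chi/2}.$$
The quantity $\mathbb E_{\nu_x}[\Phi_{t_0}(y_{t_0})(1+\Gamma)]$ involves only pairs of bits, so it does not depend on $x$. It is positive because $\Phi_s\not\equiv0$. The absolute log-ratio is thus at most $2(\chi/4)+\chi/2=\chi$, which completes the induction.

On transcripts whose root is not open, the two likelihoods are within a factor $e^\chi\le e^{1/32}$. Hence
$$\tfrac23\le\mathbb P_1(\text{guess }1)\le\mathbb P_1(\text{root open})+\tfrac13e^{1/32}.\qquad∎$$

### 8.4 Proof of Theorem 3

**Lemma 5.** *Under the hypotheses of Theorem 3 there is $\kappa\ge1$ with the following property. For $i\ge1$ put $j=\lceil\kappa i\rceil$, $m=M^i$ and $\eta=p^i$. Then $[M]^j$ has two partitions $(F^0_u)_{u\le m}$ and $(F^1_u)_{u\le m}$ such that, at the root and for all $u$,*
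$$T^j\mathbf 1_{F^0_u}\le\eta,\qquad T^j\mathbf 1_{F^1_u}\ge1-\eta .$$

*Proof.* For $F^0$, group the words by their first $i$ letters. No policy produces a given prefix with probability above $p^i$.

For $F^1$ we use a standard channel code. Take actions $a,a'$ with distinct rows, so that $\zeta=\sum_c\sqrt{P_{ac}P_{a'c}}<1$. By Hoeffding's inequality, a Hamming ball of radius $j/4$ covers at most a fraction $e^{-j/8}$ of $\{a,a'\}^j$. If $\kappa\ge8\log M$, greedy selection therefore yields $m$ action sequences at pairwise distance at least $j/4$.

Let $\mathsf P_u$ be the law of the outcome word under the $u$-th sequence. Assign each word to a class $F^1_u$ for which $\mathsf P_u$ gives it the largest probability. Then
$$1-\mathsf P_u(F^1_u)\le\sum_{u'\ne u}\sum_t\sqrt{\mathsf P_u(t)\mathsf P_{u'}(t)}\le m\zeta^{j/4},$$
which is at most $p^i$ once $\kappa$ is large enough. ∎

*Proof of Theorem 3.* Define a stage of depth $j$ as follows. A state holding $x$ draws $u$ uniformly and gives bit $1$ exactly to its descendants in $F^x_u$. Each descendant receives $1$ with probability $1/m$ for either $x$, so Section 8.3 applies with $n=M^{2j}$. Take
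$$k=\lfloor1/(8\eta)\rfloor,\qquad D=2jk,\qquad R=5\varepsilon .$$

By Lemma 5 and induction, a state $l$ stages above the leaves has value at least $R(1-l\eta)$ if it holds $1$, and at most $Rl\eta$ if it holds $0$. Since $2k\eta\le1/4$, the root value is at least $3R/4$ or at most $R/4$. An $\varepsilon$-accurate estimate therefore determines $x$.

Let $A=\sqrt{2\log(40(K+1)M^D)}$. With probability at least $19/20$, no error in the tree exceeds $\sigma A$ in absolute value, and then no state is wild. Since $p\ge1/M$, we have $D\le jM^j\le n$, so $A=O(\sqrt n)$. Thus (7) holds whenever $M^{7j}\le c_3\sigma/\varepsilon$, for a constant $c_3>0$ depending only on $P$. Take the largest $i$ for which this holds.

By Lemma 4, with positive probability the root is open and no state is wild. This requires at least $2^k$ queried leaves. Finally,
$$k=\Theta(p^{-i})=\Theta\big((\sigma/\varepsilon)^{\alpha'}\big),\qquad\alpha'=\frac{\log(1/p)}{7\kappa\log M}.\qquad∎$$

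In the $(K,B)$ tree the outcome word reveals the actions. Any $m$ distinct action sequences then form an error-free code, so we may take $\kappa=\log(KB)/\log K$. For $B\ge K\ge2$ this gives
$$\alpha'=\frac{\log B\,\log K}{7\log^2(KB)}\ge\frac{\log K}{28\log B}.$$

### 8.5 Proof of Theorem 4

A stage consists of one move by each player. Its root draws $a\in[K]$ uniformly.

- If it holds $1$, it gives bit $1$ exactly to the descendants reached when the maximizer plays $a$.
- If it holds $0$, it gives bit $1$ exactly to those reached when the minimizer plays $a$.

Each descendant receives $1$ with probability $1/K$ in both cases, so Section 8.3 applies with $n=(KB)^4$. Take $R=3\varepsilon$. In the first case the maximizer can force bit $1$, and in the second the minimizer can force bit $0$. The value of the game is therefore $Rx$, and an $\varepsilon$-accurate estimate determines $x$.

Call a block *noisy* if some error at one of its inner states exceeds $\sigma A$ in absolute value. Blocks are noisy independently, with a probability $\delta$ that tends to zero as $A\to\infty$. The block of a wild state is noisy.

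There are at most $(en)^m$ connected sets of $m$ blocks that contain the top block. Each has at least $m/4$ noisy members with probability at most $2^m\delta^{m/4}$. Fix $A=A(K,B)$ so large that $\sum_{m\ge1}(2en\delta^{1/4})^m\le1/20$. Then choose $c_2\le1/3$ so that (7) holds. By Lemma 4, with positive probability the root is open and fewer than a quarter of the blocks in every such set are noisy.

On this event, grow a witness tree from the root. Stop at wild states and at leaves. From any other open state, continue to two of its open end states. Let $m_i$ count the witness states in layers $0,\dots,i-1$, so that $m_1=1$. For $1\le i\le k$, fewer than $m_i/4$ of these states are wild, so
$$m_{i+1}\ge1+2\cdot\tfrac34m_i\ge\tfrac32m_i .$$
The witness therefore contains $m_{k+1}-m_k\ge\frac12(3/2)^{k-1}$ leaves of the game tree, and each of them was queried. ∎
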